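# Where the Spare Sparsity Goes: Condensation Thresholds in Joint Multivariate Regression and Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cardinality constrained maximum likelihood estimator for multivariate regression with an unknown precision matrix shares one budget of $s_1$ nonzero coefficients among $m$ responses. We determine how its global optimum spends a budget that is larger than needed. For Gaussian designs with dimensions polynomial in the sample size $n$, we find the exact critical value of $s_1/n$. Below it, the spare coefficients scatter over the responses, and the estimator keeps its usual rate up to a factor $n^{o(1)}$. Above it, they condense to overfit the noise in one direction, and the norm of the estimated precision matrix jumps from $n^{o(1)}$ to at least $m^{4/3}$. This happens strictly before the likelihood becomes unbounded. Spare entries in the precision matrix can lower the threshold, and they then create a second transition at $s_1=n/2$.

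## 1 Introduction

In multivariate regression one observes
$$Y=XW^*+E,\tag{1.1}$$
where $X\in\mathbb R^{n\times d}$ is the design, $W^*\in\mathbb R^{d\times m}$ is the coefficient matrix, and the rows of $E$ are independent $N(0,\Sigma^*)$ vectors. Suppose that $W^*$ and $\Omega^*=\Sigma^{*-1}$ have $s_1^*$ and $s_2^*$ nonzero entries. Starting from the loss
$$f_n(W,\Omega)=-\log|\Omega|+\frac1n\operatorname{tr}\big[(Y-XW)\Omega(Y-XW)^\top\big],\tag{1.2}$$
Chen and Gu (2016) proposed the estimator
$$\min_{W,\ \Omega\succ0}f_n(W,\Omega)\quad\text{subject to}\quad\|W\|_{0,0}\le s_1,\ \ \|\Omega\|_{0,0}\le s_2.\tag{1.3}$$
They analyze a local algorithm for (1.3), with budgets more than eleven times the true sparsities. Most of the budget is therefore spare. We ask where the minimizer of (1.3) puts the spare coefficients, and how many of them it can tolerate.

The question arises because the responses compete for one budget while their noise levels are estimated. Scattering the coefficients gives each of them many positions to choose from. Concentrating them can drive a residual variance toward zero, which the log-determinant rewards without limit. If $s_1\ge n$, one response can be interpolated and (1.3) has no solution. Existing guarantees stop at $s_1\log(dm/s_1)\lesssim n$. We locate the transition between these two regimes.

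- The estimator is stable up to $s_1=\theta_cn$ and breaks down beyond it, for an explicit constant $\theta_c\in(0,1)$.
- If $\Omega$ is restricted to be diagonal, or if $d\le mn$, the threshold is
$$s_1\log(dm/s_1)\sim n\log m.\tag{1.4}$$
There the norm of the estimated precision matrix jumps to $m^{2+o(1)}$.
- If $d/(mn)$ and the off-diagonal budget both grow polynomially, the threshold is strictly smaller. The budget first condenses on a group of polynomially many responses. It collapses to $n^{o(1)}$ responses at $s_1=n/2$.

Section 2 discusses earlier work, and Section 3 describes the two competing ways to spend the budget. Section 4 states the main theorem, Section 5 proves it, and Section 6 concludes. The lemmas are proved in the appendices.

**Notation.** We write $L=\log n$. For a matrix $A$, $A_j$ is a column, $A_S$ is a column submatrix, and $\|A\|_{0,0}$ counts nonzero entries. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $\|A\|_M^2=\operatorname{tr}(AMA^\top)$. The projector onto the range of $X_S$ is $P_S$. A response is *isolated* in $\Omega$ if its row has no off-diagonal nonzero entry. Constants $c,C>0$ do not depend on $n$ and may change between lines. "W.h.p." means with probability tending to one.

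## 2 Related Work

Joint estimation in (1.1) was studied by Rothman et al. (2010), and two-step methods by Cai et al. (2013) and Chen et al. (2016). The algorithm for (1.3) was analyzed further by Chen et al. (2018) and Lv et al. (2021). The latter obtain sharp local rates when $n$ exceeds a multiple of $s_1\log(dm/s_1)+s_2\log(m^2/s_2)$. Work on existence (Gross and Sullivant, 2018) and multimodality (Drton and Richardson, 2004) treats fixed supports. To our knowledge, the global optimum with a shared budget proportional to $n$ has not been studied.

The closest results concern a single regression. Baraud et al. (2009) and Verzelen (2012) showed that an unknown variance becomes very costly once the sparsity $s$ satisfies $s\log(d/s)\gg n$. Giraud (2008) met the same barrier in neighborhood selection. Fan et al. (2018) studied maximal spurious correlations, and Gamarnik and Zadik (2017) computed the best fit to pure noise with binary coefficients. With one response there is no allocation to decide. We show that competition among responses moves the barrier to a fixed fraction of $n$ and turns it into a jump.

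Our upper bound uses the code length argument of Barron and Cover (1991), with constraints at every scale as in the generalized random energy model (Derrida, 1985). Our lower bound uses the spread lemma (Alweiss et al., 2021; Frankston et al., 2021); see Mossel et al. (2022) for its relation to planted models. The term "condensation" comes from allocation models in physics (Bialas et al., 1997).

## 3 Two Ways to Spend the Budget

We construct two feasible points of (1.3). They use the true parameters and serve only to bound the optimal value. The exponents $a,b,\kappa$ and the ratio $\theta=\lim s_1/n$ are those of Assumption 4.2 below.

Since (1.3) is equivariant under rescaling of the responses, we normalize $\Omega^*_{jj}=1$. By Lemma C.4 there is a set $J^*$ of at least $cm/L^4$ responses with $\|\Omega^*_{J^*J^*}-I\|_2\le C/L$. Define the log-likelihood ratio
$$G(W,\Omega)=\tfrac n2\{f_n(W^*,\Omega^*)-f_n(W,\Omega)\}.$$
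For $j$ isolated in $\Omega^*$, refitting the variance alone raises $G$ by
$$\gamma_j=\tfrac n2\{\|E_j\|^2/n-1-\log(\|E_j\|^2/n)\}\ge0.$$
Put $\gamma_j=0$ for the other responses, $\Gamma=\sum_j\gamma_j$, and $V=(G-\Gamma)/(nL)$. The *score* of predictor $l$ for response $j$ is $X_l^\top(E\Omega^*)_j/\sqrt n$.

---
**Algorithm 1** Scattering

1. Split $\{j\in J^*:\gamma_j\le\sqrt L\}$ evenly into $\lceil L^2\rceil$ pools.
2. Split the predictors evenly into $s_1-s_1^*$ groups, and deal the groups evenly to the pools.
3. Start from $D=0$. For each group, find the pair $(l,j)$ of largest score with $l$ in the group and $j$ in its pool. Set $D_{lj}=\sqrt{2(a+b)L/n}$.
4. **Output:** $(W^*+D,\ \Omega^*)$.
---

---
**Algorithm 2** Condensing

1. **Input:** $0=x_0<\dots<x_k<\theta$, levels $0=\eta_1<\dots<\eta_{k+1}$, and a small $\delta>0$.
2. Take disjoint $J_1,\dots,J_k\subset J^*$ with $|J_1|=1$ and $|J_i|=\lfloor n^{2\eta_i-\delta}\rfloor$ for $i\ge2$. Put $\zeta_i=\sqrt{2\log|J_i|}$. Let $v$ equal $1$ on $J_1$, $n^{-\eta_i}/\zeta_i$ on $J_i$ for $i\ge2$, and $0$ elsewhere.
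3. For $i=1,\dots,k$, choose a set $S_i$ of $\lfloor(x_i-x_{i-1})n\rfloor$ new predictors that reduces the least squares residual of $Ev$ to order $n^{1/2-\eta_{i+1}}$. Section A.1 specifies the choice. Let $w$ be the final least squares coefficient vector.
4. Assign $S_1$ to the response in $J_1$. For $i\ge2$, split $J_i$ evenly into $\lceil L^2\rceil$ pools, deal $S_i$ evenly to them, and assign each predictor to the response of largest score in its pool.
5. Set $D_{lj}=w_l/v_j$ if $l$ is assigned to $j$, and $D_{lj}=0$ otherwise.
6. **Output:** $(W^*+D,\ \Omega^*+n^{2\eta_{k+1}}vv^\top)$.
---

After either construction we refit the variances of the isolated responses that it left untouched.

Choosing the best of $N$ positions for a coefficient gains about $\log N$, and Algorithm 1 simply collects these gains. Algorithm 2 instead makes $(Y-XW)v$ very small, a goal that involves only the product $Dv$. A predictor needed for a correction of relative size $n^{-\eta}$ can be assigned to any response with $v_j\approx n^{-\eta}$. A bounded vector can have about $n^{2\eta}$ such coordinates, so this predictor earns an additional $2\eta L$. The price is a clique of about $n^{4\eta}$ entries in $\Omega$.

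## 4 Main Theory

We work under two assumptions.

**Assumption 4.1.** The entries of $X$ are independent $N(0,1)$ variables, independent of $E$. The eigenvalues of $\Sigma^*$ lie in $[1/\nu,\nu]$ for a constant $\nu$.

**Assumption 4.2.** Let $s_0=s_2-m\le m(m-1)$ be the off-diagonal budget. For constants $a,b>0$, $\kappa\ge0$ and $\theta\in(0,1)$,
$$d=n^{1+a+o(1)},\qquad m=n^{b+o(1)},\qquad 1+s_0=n^{\kappa+o(1)},\qquad s_1/n\to\theta.$$
Moreover, $s_1^*=o(n)$, $s_0\log n=o(n)$ and $s_2^*-m\le s_0/2$.

The magnitudes and positions of the true coefficients are arbitrary. Define
$$g(x)=\frac1x\int_0^x\min\Big\{a\log\frac1{1-y},\ \frac\kappa4\Big\}dy,\qquad\Psi(x)=\frac{ax+(1-2x)_+\,g(x)}{1-x}.\tag{4.1}$$
By Lemma 5.5, the equation $\Psi(\theta_c)=b$ has a unique solution $\theta_c\in(0,1)$.

For a minimizer $(\widehat W,\widehat\Omega)$, let $q_j=\|\widehat W_j-W_j^*\|_0$ be the load of response $j$, and let $q=\sum_jq_j$. The effective number of responses carrying the budget is
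$$m_{\rm eff}=\exp\Big\{\sum_j\frac{q_j}q\log\frac q{q_j}\Big\}.$$

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, w.h.p. the minimum in (1.3) is attained, and every minimizer has the following properties.

(i) If $\theta<\theta_c$, then $m_{\rm eff}=\min(m,n)\,n^{o(1)}$, $\|\widehat\Omega\|_2\le n^{o(1)}$, and
$$\|\widehat W-W^*\|_F^2+\|\widehat\Omega-\Omega^*\|_F^2\le n^{o(1)}\,\frac{s_1+s_2}n.$$

(ii) If $\theta_c<\theta<1/2$, then
$$m_{\rm eff}=n^{2g(\theta)+o(1)},\qquad\|\widehat\Omega\|_2=n^{2\theta(a-g(\theta))/(1-\theta)+o(1)}.$$

(iii) If $\theta>\max\{\theta_c,1/2\}$, then
$$m_{\rm eff}=n^{o(1)},\qquad\|\widehat\Omega\|_2=n^{2\theta a/(1-\theta)+o(1)}.$$

For every $\theta>\theta_c$, including $\theta=1/2$, we have $\|\widehat\Omega\|_2\ge m^{4/3}$.

The squared error per response thus tends to zero below $\theta_c$ and to infinity above it.

**Remark 4.4.** If $\kappa=0$ or $a\le b$, then $\theta_c=b/(a+b)$, which is (1.4). In these cases the estimator breaks down when the number $\binom{dm}{s_1}$ of supports passes $m^{(1+o(1))n}$. The exponent of $\|\widehat\Omega\|_2$ jumps there from $0$ to $2b$.

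**Remark 4.5.** If $\kappa>0$ and $a>b$, then $\theta_c<b/(a+b)<1/2$, and all three phases occur. For $d=n^2$ and $m=\sqrt n$, the threshold falls from $1/3$ at $\kappa=0$ to about $0.29$ at $\kappa=1$. So the off-diagonal parameters change the answer, although there are only $o(n/\log n)$ of them against order $n$ regression coefficients.

## 5 Proof of the Main Theory

We bound the optimal value from both sides and then examine the case of equality. Algorithms 1 and 2 give one side.

**Lemma 5.1.** W.h.p. some feasible point has $V\ge\theta(a+\max\{b,\Psi(\theta)\})-o(1)$.

For the other side, consider any minimizer. Put $D=\widehat W-W^*$, $F=XD$ and $R=E-F$. Let $T_j$ be the support of $D_j$, and write $q(J)=\sum_{j\in J}q_j$.

The *core* $K$ consists of response $1$, the responses with $q_j>L^2$, and those that fail to be isolated in $\widehat\Omega$ or in $\Omega^*$. With $p_n=3s_0+\lceil n/L^2\rceil+1$, we have
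$$|K|+s_0\le p_n,\qquad p_nL=o(n).$$
The ratio $G$ splits into a term $G_K$ for the core and one term for each other response. For $j\notin K$, let
$$u_j=\|P_{T_j}E_j-F_j\|^2\big/\|(I-P_{T_j})E_j\|^2.$$
The next three lemmas hold w.h.p., simultaneously for all minimizers.

**Lemma 5.2.** The minimum is attained, $\|\widehat\Omega\|_2\le n^C$, and $\widehat\Omega_{jj}=n/\|R_j\|^2\le1+o(1)$ for $j\notin K$. Moreover,
$$G-\Gamma\le G_K+(a+b)L\,q(K^c)-\frac n2\sum_{j\notin K}\log(1+u_j)+o(nL).$$

Outside the core, then, coefficients gain no more than under scattering. To treat the core, put $\Lambda=(\Omega^*_{KK})^{1/2}$ and $\alpha=1-1/L$. For a positive definite matrix $\Omega$ indexed by $K$, let $M=\Lambda^{-1}\Omega\Lambda^{-1}$ have eigenvalues $\mu_i$. Let $M_0$ be $M$ with its eigenvalues capped at $2$, and define
$$M_\alpha=(1-\alpha)I+\alpha M,\qquad\rho=\tfrac12\{\log|M_\alpha|-\alpha\log|M|\}\ge0.$$
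On the space
$$\mathcal V=\{Z\in\mathbb R^{n\times K}:Z_j\in\operatorname{range}(X_{T_j})\text{ for all }j\in K\},$$
let $\beta_i$ be the generalized eigenvalues of the form $\|Z\Lambda\|_M^2$ relative to $(1-\alpha)\|Z\Lambda\|^2_{MM_\alpha^{-1}}$. Put $B=\frac12\sum_i\log\beta_i$.

**Lemma 5.3.** There is a matrix $\Omega$ that vanishes wherever $\widehat\Omega_{KK}$ does, with $(1-n^{-2})\widehat\Omega_{KK}\preceq\Omega\preceq(1+n^{-2})\widehat\Omega_{KK}$, such that
$$G_K+n\rho\le B+\sum_{j\in K}q_j\log(d/q_j)+o(nL),\tag{5.1}$$
$$\sum_i\min\{\log^2\mu_i,|\log\mu_i|\}\le CL^2,\tag{5.2}$$
$$\|R_K\Lambda\|^2_{M-M_0}+\|F_K\Lambda\|^2_{M_0}\le CnL^2.\tag{5.3}$$

The sum in (5.1) counts supports, and $B$ is the extra gain from fitting at high precision. The next lemma limits both. Define $\lambda=\max\{\|M\|_2,4\}$ and $\ell_n=\log\lambda/(2L)$.

**Lemma 5.4.** There are levels $h_j\in[0,\ell_n]$, $j\in K$, with the following properties.

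(a) For fixed $\delta>0$ and $0\le h\le\ell_n-\delta$, at most $n^{\min(2h,\kappa/2)+o(1)}$ responses have $h_j\le h$.

(b) $B\le L\sum_{j\in K}q_j(\ell_n-h_j)+o(nL)$.

(c) Uniformly over multiples $t$ of $1/L$ in $(0,\ell_n]$,
$$t\le\frac1n\sum_{j:h_j<t}q_j(a+t-h_j)+o(1).$$

Part (c) says that coefficients at coarser levels must do the work before finer ones become useful. In the limit this gives a variational problem.

**Lemma 5.5.** The function $\Psi$ increases continuously and strictly from $\Psi(0):=0$ to $\infty$. Let $\pi$ be a measure on $[0,\ell]$ of mass less than one such that
$$t\le\int_{[0,t)}(a+t-h)\,d\pi(h)\quad\text{for all }0\le t\le\ell.\tag{5.4}$$
Put $x=\pi([0,\ell))$. Then $x>0$ whenever $\ell>0$, and
$$\mathcal J(\pi):=\int_{[0,\ell)}\{\min(2h,\kappa/2)+\ell-h-b\}\,d\pi\le x(\Psi(x)-b).$$
If $x>0$ and equality holds, there is $\bar g\in[0,g(x)]$ with
$$\ell=\frac{x(a-\bar g)}{1-x},\qquad\int_{[0,\ell)}\min(2h,\kappa/2)\,d\pi=2x\bar g.$$
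Here $\bar g=g(x)$ if $x<1/2$, and $\bar g=0$ if $x>1/2$.

*Proof of Theorem 4.3.* Take any sequence of outcomes and minimizers for which the lemmas hold. It suffices to show that every subsequence has a further subsequence satisfying the conclusions.

**Step 1: Passing to the limit.** Since $\ell_n\le C$, we may assume that
$$\ell_n\to\ell,\qquad\frac{q(K^c)}n\to\theta_0,\qquad\frac1{nL}\sum_{j\in K}q_j\log\frac n{q_j}\to\mathcal H.$$
We may also assume that the measure with mass $q_j/n$ at each $h_j$ converges weakly to $\pi$, and that
$$\frac1L\Big\{\rho+\frac12\sum_{j\notin K}\log(1+u_j)\Big\}\to\varepsilon\in[0,\infty].$$
The mass $|\pi|$ satisfies $\theta_0+|\pi|\le\theta$. Applying Lemma 5.4(c) near $t'<t$ and letting $t'\uparrow t$ gives (5.4).

For any nonempty set $J$, Jensen's inequality gives $\sum_{j\in J}q_j\log(n/q_j)\le q(J)\log|J|+n$. Divide $K$ by level, using a finite grid of non-atoms of $\pi$ below $\ell$. Bound the size of the top class by $m$ and the other sizes by Lemma 5.4(a). Refining the grid yields
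$$\mathcal H\le\int_{[0,\ell)}\min(2h,\kappa/2)\,d\pi+b\,\pi(\{\ell\}).\tag{5.5}$$
Combining the lemmas, we obtain
$$\begin{aligned}\theta(a+\max\{b,\Psi(\theta)\})+\varepsilon&\le(a+b)\theta_0+a|\pi|+\mathcal H+\int(\ell-h)\,d\pi\\&\le(a+b)(\theta_0+|\pi|)+\mathcal J(\pi)\\&\le(a+b)\theta+x(\Psi(x)-b).\end{aligned}$$
Since $x\le\theta$ and $\Psi$ is increasing, the last line is at most $\theta(a+\max\{b,\Psi(\theta)\})$. Every inequality is therefore an equality, including (5.5). In particular $\varepsilon=0$, $q/n\to\theta$, and
$$x(\Psi(x)-b)=\theta(\Psi(\theta)-b)_+.\tag{5.6}$$
Loads outside $K$ are at most $L^2$, so $\log m_{\rm eff}/L\to(\theta_0+\mathcal H)/\theta$.

**Step 2: Above the threshold.** If $\theta>\theta_c$, then (5.6) forces $x=\theta$. Hence $\theta_0=\pi(\{\ell\})=0$. The equality case of Lemma 5.5 gives $\mathcal H=2\theta\bar g$ and $\ell=\theta(a-\bar g)/(1-\theta)$. Since $\|\widehat\Omega\|_2=n^{2\ell+o(1)}$, this proves (ii) and (iii).

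For $\theta>1/2$ we have $\ell=\Psi(\theta)>b$. For $\theta\le1/2$, put $\ell_-=\theta(a-g(\theta))/(1-\theta)\le\ell$, so that $\Psi(\theta)=\ell_-+g(\theta)$. The convex function $h^*(y)=-a\log(1-y)$ satisfies
$$(1-y)h^*(y)+\int_0^yh^*=ay.\tag{5.7}$$
Thus $g(\theta)\le h^*(\theta)/2\le\ell_-/2$, and $\ell\ge\frac23\Psi(\theta)>\frac23b$. This proves $\|\widehat\Omega\|_2\ge m^{4/3}$.

**Step 3: Below the threshold.** If $\theta<\theta_c$, then (5.6) forces $x=0$. So $\ell=0$ and $\|\widehat\Omega\|_2\le n^{o(1)}$. Equality in (5.5) gives $(\theta_0+\mathcal H)/\theta\ge\min(b,1)$, while always $m_{\rm eff}\le\min(m,n)$. This identifies $m_{\rm eff}$. It also shows that $\max_jq_j=o(n)$, since a load of order $n$ would lower the exponent of $m_{\rm eff}$.

From $\varepsilon=0$ we get $\rho=o(L)$. As $2\rho\ge\alpha\log(1/\mu_{\min})-\log L$, all eigenvalues of $M$ are $n^{o(1)}$. By (5.2) and (5.3),
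$$\|\widehat\Omega_{KK}-\Omega^*_{KK}\|_F^2+\|F_K\|_F^2/n\le n^{o(1)}.$$
From $\varepsilon=0$ we also get $\sum u_j\le\prod(1+u_j)\le n^{o(1)}$. With (A.3) below, this gives $\|F_{K^c}\|_F^2\le n^{1+o(1)}$. For $j\notin K$, Lemmas 5.2 and C.1(b) give
$$|\widehat\Omega_{jj}-1|\le C\big(\sqrt{L/n}+\|P_{T_j}E_j\|^2/n+u_j\big).$$
The squares of these bounds sum to at most $n^{o(1)}(1+m/n)$. Finally, $\max_jq_j=o(n)$ and Lemma C.1(a) give $\|D\|_F^2\le n^{-1+o(1)}\|F\|_F^2\le n^{o(1)}$. This proves (i). □

## 6 Conclusions

The global solution of (1.3) tolerates a spare budget proportional to the sample size, and it fails abruptly at the root of $\Psi(\theta)=b$. We determined the allocation of the budget and the size of the failure up to factors $n^{o(1)}$. The theorem concerns the global optimum and does not describe the iterates of a local method. Correlated designs, true sparsity of order $n$, and larger off-diagonal budgets remain open.

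# A Proof of Technical Lemmas in Section 5

## A.1 Proof of Lemma 5.1

We need the following result on fitting a given vector by a subset of Gaussian vectors.

**Lemma A.1.** Let $N\asymp n$, $q/N\to\varphi\in(0,1)$, and fix $0<t<a\varphi/(1-\varphi)$. Let $z\in\mathbb R^N$ and $\beta>0$ satisfy $\|z\|\asymp q\beta$. Among $n^{1+a+o(1)}$ independent $N(0,I_N)$ vectors, w.h.p. some $q$ form a matrix $H$ with
$$\sigma_{\min}(H)\ge c\sqrt n,\qquad cn^{-t}\|z\|\le\operatorname{dist}(z,\operatorname{range}H)\le\|z-Hw^0\|\le Cn^{-t}\|z\|,$$
for a vector $w^0$ whose entries are all $(1+O(1/L))\beta$.

*Proof of Lemma 5.1.* Put $A(D)=\langle E\Omega^*,XD\rangle-\frac12\|XD\|^2_{\Omega^*}$. For $\lambda\ge0$,
$$G(W^*+D,\Omega^*+\lambda vv^\top)=A(D)+\frac n2\log(1+\lambda v^\top\Sigma^*v)-\frac\lambda2\|Ev-XDv\|^2.\tag{A.1}$$
If $D$ is supported on the columns $J^*$, with at most $2n/L^2$ nonzero entries in each, Lemma C.1(a) gives
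$$\|XD\|^2_{\Omega^*}=(1+o(1))\,n\|D\|_F^2.\tag{A.2}$$

*Scattering.* Since $\mathbb E\gamma_j=O(1)$, w.h.p. half of $J^*$ is retained. Condition on $E$. The scores have variances $1+o(1)$ and covariances $o(1)$ by Lemma C.1(b), and each maximum is over $n^{a+b+o(1)}$ of them. By Lemma C.2, the maxima sum to at least $(\theta-o(1))n\sqrt{2(a+b)L}$. With (A.2), this gives $A(D)\ge(\theta(a+b)-o(1))nL$. Refitting variances adds at least $\Gamma-n\sqrt L$, so $V\ge\theta(a+b)-o(1)$.

*Condensing.* Fix inputs with $\eta_k\le\kappa/4$, $\delta<2\eta_2$, and
$$\eta_{i+1}-\eta_i<\frac{a(x_i-x_{i-1})}{1-x_i}\qquad(1\le i\le k).$$
The sets $J_i$ fit into $J^*$ because $\kappa\le2b$. The output has $O(n^{\kappa-2\delta})$ new off-diagonal entries, and none if $k=1$. It is therefore feasible.

Reserve a separate group of $\lfloor d/k\rfloor$ predictors for each stage. Let $z=Ev$, let $Q_i$ project orthogonally to the predictors chosen before stage $i$, and put $z_i=Q_iz$. At stage $i$, apply Lemma A.1 in the range of $Q_i$, to the projected group, with target $z_i$, $t=\eta_{i+1}-\eta_i$ and $\beta=n^{-1/2-\eta_i}$. By induction $\|z_i\|\asymp n^{1/2-\eta_i}$, so the lemma applies at every stage.

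Let $w_i^0$ be the vector it supplies, and let $w_i$ be the part of $w$ on $S_i$. Applying $Q_i$ to $z=Xw+z_{k+1}$ gives
$$c\sqrt n\,\|w_i-w_i^0\|\le Cn^{1/2-\eta_{i+1}}+C\sqrt{nL}\sum_{i'>i}\|w_{i'}\|.$$
Backward induction shows that $\|w_i-n^{-1/2-\eta_i}\mathbf 1\|=o(n^{-\eta_i})$. It follows also that $\|X_{S_1}w_1\|=O(\sqrt n)$.

Let $D^0$ have the entry $\zeta_i/\sqrt n$ at each assigned pair with $l\in S_i$, $i\ge2$, and zeros elsewhere. The last two estimates and (A.2) give $\|X(D-D^0)\|_F^2=o(nL)$. By Lemma C.1(d), $A(D)=A(D^0)+o(nL)$.

The sets $S_i$ depend only on $(X,z)$, on which we now condition. On $J=J_2\cup\dots\cup J_k$ we have $\|v_J\|^2=O(n^{-\delta})$. The rows of $(E\Omega^*)_J$ have conditional covariance
$$\Omega^*_{JJ}-v_Jv_J^\top/(v^\top\Sigma^*v)=I+o(1).$$
The conditional mean of a score is $X_l^\top z\,v_j/(\sqrt n\,v^\top\Sigma^*v)$. This is $o(1)$, since $\max_l|X_l^\top z|\le C\sqrt{nL}$ w.h.p. Lemma C.2 and (A.2) now give $A(D^0)\ge\sum_{i\ge2}|S_i|\zeta_i^2/2-o(nL)$.

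Since $Dv=w$, the last term of (A.1) is $O(n)$. Refitting adds $\Gamma-o(nL)$, because only $o(n)$ responses are touched and $\gamma_j\le CL$ by Lemma C.1(b). Thus
$$V\ge\eta_{k+1}+\sum_{i\ge2}(x_i-x_{i-1})(2\eta_i-\delta)-o(1).$$

Taking $k=1$ approaches the value $a\theta/(1-\theta)$. This equals $\theta(a+\Psi(\theta))$ if $\theta\ge1/2$ or $\kappa=0$.

Otherwise let $x_*=\min\{\theta,1-e^{-\kappa/(4a)}\}$. Let $x_0,\dots,x_{k-1}$ be a fine partition of an interval ending just below $x_*$. Take $x_k$ near $\theta$, the level increments near their upper limits, and $\delta$ small. Then $\eta_i$ approaches $h^*(x_{i-1})$ for $i\le k$. By (5.7), $\eta_{k+1}$ approaches
$$h^*(x_*)+\frac{a(\theta-x_*)}{1-\theta}=\frac{\theta(a-g(\theta))}{1-\theta}.$$
The sum approaches $2\theta g(\theta)$, so the total again approaches $\theta(a+\Psi(\theta))$. □

## A.2 Proof of Lemma 5.2

*Proof.* Fix feasible supports, and let $S$ contain the predictors used by $W$ or $W^*$. The residual Gram matrix dominates $E^\top(I-P_S)E$, and $\Omega$ is block diagonal with blocks of size at most $p_n$. Lemma C.1(c) gives $f_n\ge-\log|\Omega|+n^{-C}\operatorname{tr}\Omega$. On a sublevel set, $\Omega$ therefore stays in a compact set of positive definite matrices. Then $XW$ is bounded, and so is $W$. Hence the minimum is attained.

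Optimality under rescaling of a block gives $\|R_K\|^2_{\widehat\Omega_{KK}}=n|K|$, and $\widehat\Omega_{jj}=n/\|R_j\|^2$ for $j\notin K$. The two norm bounds follow from Lemma C.1(b,c).

For $j\notin K$ we have $\|R_j\|^2=(1+u_j)\|(I-P_{T_j})E_j\|^2$. By Lemma C.1(b), this response contributes to $G$ the amount
$$\gamma_j+\frac n2\log\frac{\|E_j\|^2}{\|R_j\|^2}=\gamma_j+\Big(\frac12+o(1)\Big)\|P_{T_j}E_j\|^2-\frac n2\log(1+u_j).$$
Apply Lemma C.1(d) to the coefficient matrix whose fitted columns are $P_{T_j}E_j$, $j\notin K$. This gives
$$\sum_{j\notin K}\|P_{T_j}E_j\|^2\le2(a+b)L\,q(K^c)+o(nL).\tag{A.3}$$
Summing the contributions completes the proof. □

## A.3 Proof of Lemma 5.3

*Proof.* Let $t\ge1$ be the least integer such that the spectrum of $\widehat\Omega_{KK}$ lies in $[2^{-t},2^t]$. Round its entries to multiples of $2^{-t}n^{-3}$ to obtain $\Omega$. The stated matrix inequalities hold. Since $\|R_K\|^2_{\widehat\Omega_{KK}}=n|K|$, rounding changes $G_K$ by $O(1)$.

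For given $t$, there are at most $e^{Cp_n(L+t)}$ choices of $K$, $\Omega$ and the loads in $K$. Give each possible description $(t,K,\Omega,(T_j)_{j\in K})$ the length
$$\mathrm{len}=C'p_n(L+t)+\sum_{j\in K}q_j\log(ed/q_j).$$
For large $C'$, the sum of $e^{-\mathrm{len}}$ over all descriptions is $o(1)$.

Fix a description and condition on $X$. The matrix $\Xi=E_K\Lambda$ is standard Gaussian. The core ratio at a fit $Z\in\mathcal V$ is
$$G_K(Z,M)=\tfrac n2\log|M|+\tfrac12\|\Xi\|_F^2-\tfrac12\|\Xi-Z\Lambda\|_M^2.$$
Let $\mathbf M=M\otimes I_n$, and let the columns of $U$ form a basis of the vectorized space $\mathcal V\Lambda$. Minimizing the last norm over $Z$ leaves the quadratic form
$$\mathbf M_\perp=\mathbf M-\mathbf MU(U^\top\mathbf MU)^{-1}U^\top\mathbf M.$$
Gaussian integration gives
$$\mathbb E\exp\{\alpha\max_ZG_K(Z,M)\}=|M|^{\alpha n/2}\,\big|(1-\alpha)I+\alpha\mathbf M_\perp\big|^{-1/2}=e^{B-n\rho}.$$
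The second equality uses the matrix determinant lemma and the identity $M-\alpha M^2M_\alpha^{-1}=(1-\alpha)MM_\alpha^{-1}$. By Markov's inequality, w.h.p. all descriptions satisfy
$$\alpha\max_ZG_K(Z,M)+n\rho\le B+\mathrm{len},\tag{A.4}$$
and also the corresponding inequality for $M_0$. A chi-square union bound gives in addition
$$\langle\Xi,Z\Lambda M_0\rangle\le C\sqrt{n+\mathrm{len}}\;\|Z\Lambda\|_{M_0}\qquad(Z\in\mathcal V).\tag{A.5}$$

The convex function $u\mapsto\log(1-\alpha+\alpha e^u)-\alpha u$ vanishes with its derivative at zero. Its second derivative is at least $c/L$ on $[-1,1]$. Therefore
$$\sum_i\min\{\log^2\mu_i,|\log\mu_i|\}\le CL\rho.$$
For the minimizer this implies $t\le C(1+L\rho)$, so $p_n(L+t)=o(n)(1+\rho)$. Also $\beta_i\le L\lambda$, so $B\le CnL$ by Lemma 5.2. Since the value $\Gamma$ is feasible, Lemma 5.2 gives $G_K\ge-CnL$ as well. Now (A.4) yields
$$\rho\le CL,\qquad|G_K|\le CnL,\qquad\mathrm{len}\le CnL.$$
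Both (5.1) and (5.2) follow.

For (5.3), the version of (A.4) for $M_0$ gives $\max_ZG_K(Z,M_0)\le CnL$. We have
$$G_K(F_K,M)=G_K(F_K,M_0)+\frac n2\log\frac{|M|}{|M_0|}-\frac12\|R_K\Lambda\|^2_{M-M_0},$$
and the logarithm is at most $CL^2$ by (5.2). This bounds the first term of (5.3) and shows that $G_K(F_K,M_0)\ge-CnL^2$. Finally,
$$\tfrac12\|F_K\Lambda\|^2_{M_0}=G_K(0,M_0)-G_K(F_K,M_0)+\langle\Xi,F_K\Lambda M_0\rangle.$$
Together with (A.5), this bounds the second term. □

## A.4 Proof of Lemma 5.4

The following lemma limits how well noise can be fitted at several scales.

**Lemma A.2.** Fix $C_0$. W.h.p. the following holds for all unit vectors $v$ with $\|v\|_0\le p_n$ and all integers $1\le k\le C_0L$. If $w_0,\dots,w_{k-1}\in\mathbb R^d$ satisfy
$$\sum_i\|w_i\|_0\le n,\qquad\|Xw_i\|\le\sqrt nL^3e^{-i},\qquad\Big\|Ev-\sum_iXw_i\Big\|\le\sqrt nL^3e^{-k},$$
then
$$nk\le\sum_i\|w_i\|_0\{\log(d/n)+k-i\}+Cn\log L.$$

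*Proof of Lemma 5.4.* We first set aside a few exceptional responses. By (5.2), at most $r=\lceil CL^2\rceil$ eigenvalues of $M$ lie outside $[1/2,2]$. Let $U_-$ be the sum of the eigenspaces below $1/2$, and let $P$ be the orthogonal projector onto $\Lambda^{-1}U_-$. For every $Z$,
$$\min\big\{\|Z\Lambda\|^2_{M_0},\ \|Z\Lambda\|^2_{MM_\alpha^{-1}}\big\}\ge c\|Z(I-P)\|_F^2.\tag{A.6}$$
By (5.3), $F_K$ is thus within Frobenius distance $C\sqrt nL$ of a matrix of rank at most $r$.

Let $S_0$ be the rows of $D$ with more than $L^2$ nonzero entries, so that $|S_0|\le n/L^2$. Let $J_0$ contain the $O(L^3)$ responses in $K$ with $q_j>n/L^2$ or $P_{jj}>1/L$. Obtain $\bar D$ from $D_K$ by setting the rows $S_0$ and the columns $J_0$ to zero. By Cauchy–Schwarz in each row and Lemma C.1(a),
$$\|X\bar Dv\|^2\le CnL^3\sum_jv_j^2\|\bar D_j\|^2\quad\text{for all }v.\tag{A.7}$$
The same lemma gives $\|(I-P_{S_0})X\bar D_j\|^2\ge n\|\bar D_j\|^2/2$.

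Order the columns outside $J_0$ by decreasing norm, and put $\tau_i=\sum_{j\ge i}\|\bar D_j\|^2$. The columns $j\ge i$ of $(I-P_{S_0})X\bar D$ are columns of $(I-P_{S_0})F_K$. They too are within $C\sqrt nL$ of rank $r$, and (A.7) bounds their squared spectral norm by $CnL^3\|\bar D_i\|^2$. Hence
$$\tau_i\le CL^5\|\bar D_i\|^2+CL^2.$$
As long as $\tau_i>2CL^2$, removing column $i$ multiplies the tail by at most $1-c/L^5$. Also $\tau_1\le e^{CL^2}$, by (5.2) and (5.3). After moving $O(L^7)$ more columns into $J_0$, we therefore have $\|\bar D\|_F^2\le CL^2$. Then (A.7) becomes
$$\|X\bar Dv\|\le C\sqrt nL^{5/2}\|v\|_\infty.\tag{A.8}$$

Define $h_j=0$ on $J_0$, and $h_j=(\ell_n-\log_+\Omega_{jj}/(2L))_+$ elsewhere in $K$. Outside $J_0$ we have $\Omega_{jj}\le C\lambda n^{-2h_j}$, and also $\Omega_{jj}\ge\lambda n^{-2h_j}$ when $h_j<\ell_n$. Write $J(h)=\{j\in K:h_j\le h\}$.

*(a)* The matrix $\Omega_1=\Lambda(M-M_0)\Lambda$ is positive semidefinite, has rank at most $r$ and trace at most $Cr\lambda$, and satisfies $\|\Omega-\Omega_1\|_2\le C$. Let $k=|J(h)\setminus J_0|$. On these $k$ indices the diagonal of $\Omega_1$ is at least $\lambda n^{-2h}/2\ge n^{2\delta}/2$. The trace bound gives $k\le Crn^{2h}$.

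Rescale this principal submatrix to have unit diagonal. Its squared Frobenius norm is at least $k^2/r$. Wherever $\Omega$ vanishes, its entries are $O(n^{-2\delta})$. Hence
$$k^2/r\le k+s_0+Ck^2n^{-4\delta},$$
which gives $k\le n^{\kappa/2+o(1)}$. Since $|J_0|=n^{o(1)}$, (a) follows.

*(b)* Fix $h\in[0,\ell_n]$ and restrict $\mathcal V$ to matrices that vanish on the columns $J(h)$. This costs $q(J(h))$ dimensions. On this subspace, a form $\|Z\|_A^2$ has trace $\sum_{j\notin J(h)}q_jA_{jj}$ relative to the Frobenius norm. Apply this with $A=\Omega$ and $A=P$. After removing at most $3n/L$ further dimensions,
$$\|Z\|_\Omega^2\le CL\lambda n^{-2h}\|Z\|_F^2,\qquad\|ZP\|_F^2\le\tfrac12\|Z\|_F^2.$$
By (A.6) and the min-max principle, at most $q(J(h))+3n/L$ of the $\beta_i$ exceed $CL^2\lambda n^{-2h}$. Since every $\beta_i\le L\lambda$, integration over $h$ gives
$$B\le L\int_0^{\ell_n}q(J(h))\,dh+O(n\log L).$$
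This is (b).

*(c)* Let $t=k/L\le\ell_n$ with $k\ge1$. Then $\lambda=\|M\|_2$. Let $u$ be a top eigenvector of $M$, and put $v=\Lambda u/\|\Lambda u\|$. By (5.3), $\|R_Kv\|\le C\sqrt nLe^{-k}$. Since $\Omega\succeq c\lambda vv^\top$, we have $|v_j|\le Cn^{-h_j}$ outside $J_0$.

For $i<k$, let $w_i$ be the sum of $v_j\bar D_j$ over $\lfloor h_jL\rfloor=i$. By (A.8), $\|Xw_i\|\le C\sqrt nL^{5/2}e^{-i}$. The responses with $h_j\ge t$ together contribute at most $C\sqrt nL^{5/2}e^{-k}$.

Now add $(D_K-\bar D)v$ to $w_0$. The bound on $\|Xw_0\|$ persists, with a larger constant, by the triangle inequality and $\|E_Kv\|\le C\sqrt n$. The support of each $w_i$ is no larger than the total load of its class, plus $|S_0|$ when $i=0$. Lemma A.2 now gives (c). □

## A.5 Proof of Lemma 5.5

*Proof.* On $(0,1/2)$ we have $g'\ge0$ and $g\le a\log2$, so
$$\Psi'(x)=\frac{a-g(x)}{(1-x)^2}+\frac{1-2x}{1-x}\,g'(x)>0.$$
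On $[1/2,1)$, $\Psi(x)=ax/(1-x)$. This proves the first claim.

If $\ell=0$, then $x=0$ and there is nothing more to prove. Otherwise (5.4) at $t=\ell$ forces $x>0$. Let $h(y)$, $0<y<x$, be the quantile function of $\pi$ restricted to $[0,\ell)$, and let $H(y)=\int_0^yh$. Taking $t=h(y)$ and $t=\ell$ in (5.4) gives
$$(1-y)h(y)+H(y)\le ay,\qquad\Delta:=\frac{ax-H(x)}{1-x}-\ell\ge0.$$
By the first inequality and (5.7), the function $(H(y)-\int_0^yh^*)/(1-y)$ is nonincreasing. Thus $H(y)\le\int_0^yh^*$.

Put $\bar h=\min(h,\kappa/4)$ and $\bar g=x^{-1}\int_0^x\bar h$. Splitting this integral where $h^*$ reaches $\kappa/4$ shows that $\bar g\le g(x)$. Substituting for $\ell$, we obtain
$$\mathcal J(\pi)=x\Big\{\frac{ax+(1-2x)\bar g}{1-x}-b\Big\}-\frac1{1-x}\int_0^x(h-\bar h)-x\Delta.$$
The inequality follows. Equality requires $\Delta=0$, $h=\bar h$ almost everywhere, and $(1-2x)\bar g=(1-2x)_+g(x)$. These give the remaining claims. □

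# B Proof of Auxiliary Lemmas in Section A

## B.1 Proof of Lemma A.1

*Proof.* Rotate $z$ onto the first coordinate axis, and let $\xi_0=\|z\|/(q\beta)\asymp1$. Keep the vectors whose first coordinate lies in $[\xi_0,(1+1/L)\xi_0]$. W.h.p. $n^{1+a+o(1)}$ of them remain. Their other coordinates are independent standard Gaussian vectors in $\mathbb R^{N-1}$.

*A set of good configurations.* Put $\epsilon=n^{-t}$. For $w\in[1,1+1/L]^q$, let $\hat w=w/\|w\|$ and $T_w=I-(1-\epsilon)\hat w\hat w^\top$. Let $\mathcal O$ be the set of all products $Z_0T_w$, where $Z_0\in\mathbb R^{(N-1)\times q}$ has its singular values in $(c\sqrt n,C\sqrt n)$. Choose $c,C$ so that a standard Gaussian $Z_0$ qualifies with probability at least $1/2$. The set $\mathcal O$ is open and invariant under column permutations.

Suppose that $q$ retained vectors form a matrix $H$ with first row $\xi^\top$ and remaining rows $Z=Z_0T_w\in\mathcal O$. Then $w^0=\|z\|w/(\xi^\top w)$ has the required entries, and $\|z-Hw^0\|=\epsilon\|Z_0w^0\|\le C\epsilon\|z\|$.

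For any $u$, either $|\xi^\top u|\le\|z\|/2$ or $\|Zu\|\ge c\epsilon\|z\|$. This gives the lower bound on the distance. Finally,
$$\|Hu\|^2\ge(\xi^\top u)^2+cn\|u-(\hat w^\top u)\hat w\|^2\ge c'n\|u\|^2,$$
because $\|\xi\|\asymp\sqrt n$ and $\xi/\|\xi\|$ is within $o(1)$ of $\hat w$. It remains to find a configuration in $\mathcal O$.

*A spread distribution on $\mathcal O$.* Draw $w$ uniformly from the cube and $Z_0$ standard Gaussian. Let $\mathbb Q$ be the law of $Z_0T_w$ conditioned on lying in $\mathcal O$. All densities below are relative to standard Gaussian measure.

Given $w$, and before conditioning, the rows have covariance $I-(1-\epsilon^2)\hat w\hat w^\top\preceq I$. So the $\mathbb Q$-marginal of a set $U$ of $k<q$ columns has density at most
$$2\max_w(1-\|\hat w_U\|^2)^{-N/2}\le2\exp\{2Nk/(q-k)\}.\tag{B.1}$$
The full density is at most
$$2\,\mathbf 1_{\mathcal O}(Z)\,\epsilon^{-(N-1)}\,\mathbb E_w\exp\{-\tfrac12(\epsilon^{-2}-1)\|Z\hat w\|^2\}.$$
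If $Z=Z_0T_{w'}\in\mathcal O$, then $\|Z\hat w\|\ge c\|w_\perp\|$, where $w_\perp$ is the component of $w$ orthogonal to $w'$. Integrating separately along $w'$ and its complement bounds the expectation by $L^q\sqrt q\,(C\epsilon)^{q-1}$. The full density, and hence every marginal density, is at most
$$(CL)^q\epsilon^{-(N-q)}=n^{q\{t(1-\varphi)/\varphi+o(1)\}}.\tag{B.2}$$
Choose $\delta>0$ and $a'<a$ with $t(1-\varphi)/\varphi<(1-\delta)a'$. Use (B.1) for $k\le(1-\delta)q$ and (B.2) otherwise. For large $n$, every marginal of $k\ge1$ columns then has density at most $n^{a'k}$.

*Discretization.* For each $n$, partition $\mathbb R^{N-1}$ into $N_0$ cells of equal Gaussian measure, using products of quantile intervals. Since $\mathcal O$ is open, for large $N_0$ the following event has $\mathbb Q$-probability at least $1/2$: the columns lie in distinct cells whose product is contained in $\mathcal O$. Given this event, the set of occupied cells contains any $k$ specified cells with probability at most $(2qn^{a'}/N_0)^k$.

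For large $N_0$, the retained vectors w.h.p. occupy distinct cells, and these form a uniformly random set. Their number $n^{1+a+o(1)}$ exceeds $Cqn^{a'}\log q$. Lemma C.3 now supplies a configuration in $\mathcal O$. □

## B.2 Proof of Lemma A.2

*Proof.* Condition on $X$, and fix $k$ and the sizes $n_i=\|w_i\|_0$. The number of choices of supports is at most
$$\prod_i\binom d{n_i}\le\exp\Big\{\sum_in_i\log(d/n)+Cn\log L\Big\}.$$
For each support, approximate $Xw_i$ to accuracy $\sqrt nL^3e^{-k}$ by a net of size $(3e^{k-i})^{n_i}$. Approximate $v$ to accuracy $e^{-k}$ by a unit vector $v'$ on the same support. This takes $e^{Cp_nL}=e^{o(n)}$ points.

On the event of Lemma C.1(b), the hypotheses place $Ev'$ within $C\sqrt nL^4e^{-k}$ of a sum of net points. For fixed $v'$ and a fixed sum, this has probability at most $(CL^4e^{-k})^n$. The total probability is therefore at most
$$\exp\Big\{\sum_in_i(\log(d/n)+k-i)-nk+C'n\log L\Big\}.$$
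If the sizes violate the conclusion with $C=C'+1$, this is at most $e^{-n}$. There are only $e^{O(L^2)}$ choices of $k$ and the sizes. □

# C Additional Auxiliary Lemmas

**Lemma C.1.** Under Assumptions 4.1 and 4.2, the following hold w.h.p., uniformly over the sets and matrices indicated.

(a) For $|S|\le n$, $\|X_S\|_2^2\le CnL$. For $|S|\le2n/L^2$, $\|X_S^\top X_S/n-I\|_2=o(1)$. For $|S|\le n/2$, $\sigma_{\min}(X_S)^2\ge cn\,e^{-C|S|L/n}$.

(b) The entries of $E^\top E/n-\Sigma^*$ and of $\Omega^*E^\top E\Omega^*/n-\Omega^*$ are $O(\sqrt{L/n})$. For $|K|\le p_n$, $\|E_K\|_2\le C\sqrt n$. For $|S|\le L^2$ and all $j$, $\|P_SE_j\|^2\le CL^3$.

(c) For $|K|\le p_n$ and $|S|\le s_1+s_1^*$, $E_K^\top(I-P_S)E_K\succeq n^{-C}I$.

(d) For $\|D\|_{0,0}\le n$,
$$\langle E\Omega^*,XD\rangle^2\le\{2(a+b)L\|D\|_{0,0}+o(nL)\}\,\|XD\|^2_{\Omega^*}.$$

*Proof.* These are union bounds over three standard inequalities.

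- The singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- For $k\le N/2$, its least singular value is below $t\sqrt N$ with probability at most $(Ct)^{N-k+1}$ (Halko et al., 2011, Proposition A.3).
- $\mathbb P(\chi_k^2>k+2\sqrt{kt}+2t)\le e^{-t}$ (Laurent and Massart, 2000).

The second inequality gives the last claim of (a). It also gives (c), where $N=n-|S|\ge cn$ and there are $e^{CnL}$ pairs of sets. For (d), fix a support of size $k$. The supremum of $\langle E\Omega^*,XD\rangle^2/\|XD\|^2_{\Omega^*}$ on it is chi-square with at most $k$ degrees of freedom, and $\log\binom{dm}k\le k\log(dm/n)+n$. The other claims follow directly from the first and third inequalities. □

**Lemma C.2.** Consider at most $n$ Gaussian vectors, possibly dependent, each of length $N=n^{\gamma+o(1)}$ with $\gamma>0$. Suppose that within each vector the means are $o(1)$, the variances $1+o(1)$, and the covariances $o(1)$, uniformly. If there are $q$ vectors, their maxima sum w.h.p. to at least $q\sqrt{2\log N}-o(n\sqrt L)$.

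*Proof.* By the Sudakov–Fernique inequality, each maximum has mean at least $(1-o(1))\sqrt{2\log N}$. By the Gaussian Poincaré inequality, it has variance $O(1)$. The sum therefore has standard deviation $O(n)$, and Chebyshev's inequality applies. □

**Lemma C.3** (Frankston et al., 2021, Theorem 1.6)**.** There is an absolute constant $C$ with the following property. Let $\mathcal S$ be a random $q$-element subset of a finite set $\mathcal X$, with $\mathbb P(U\subseteq\mathcal S)\le p^{|U|}$ for all $U$. Then a uniformly random subset of $\mathcal X$ of size at least $Cp|\mathcal X|\log q$ contains a possible value of $\mathcal S$, with probability tending to one as $q\to\infty$.

**Lemma C.4** (Marcus et al., 2015, Theorem 6.1)**.** Let $A$ be a symmetric matrix with zero diagonal, and let $0<\epsilon<1$. Its indices can be partitioned into $O(\epsilon^{-4})$ sets $J$, each with $\|A_{JJ}\|_2\le\epsilon\|A\|_2$.
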